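# Minimax Rates for Kernel Regression from Noisy and Coherent Kernel Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many kernel measurements are needed to learn a regression function when each measurement returns one random bit with mean $K(x,x')$, as in quantum kernel methods. Suppose the learner has $n$ examples, $S$ training measurements, and $Q$ measurements per prediction. Over the standard class with eigenvalue exponent $b>1$ and source exponent $c\in[1,2]$, the minimax excess risk is, up to constants,
$$n^{-\frac{bc}{bc+1}}+S^{-\frac{bc}{bc+2b+1}}+Q^{-c/2}.$$
If the measurement circuit can be run coherently, the last two terms become $S^{-2bc/(bc+2b+2)}+Q^{-c}$, and the rate is tight up to logarithms. Coherence therefore gives a quadratic saving for prediction and a strictly smaller saving for training. The lower bounds allow adaptive queries and arbitrary predictors. The training lower bounds persist even when kernel values at the test point are supplied exactly.

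**Keywords:** Kernel regression, quantum kernels, shot noise, query complexity, minimax rates.

## 1. Introduction

Kernel methods learn from pairwise similarities, and their statistical theory usually treats these similarities as known. A quantum kernel is the outcome probability of a circuit, so each run, or *shot*, reveals only one random bit (Havlíček et al., 2019; Schuld and Killoran, 2019). Shots are spent during training and again at every prediction. Caponnetto and De Vito (2007) found the minimax regression rate for exact kernels. We ask how many shots preserve that rate, and what rate is possible with fewer.

One line of work estimates the Gram matrix and bounds the resulting perturbation of a fixed algorithm. For support vector machines, Liu et al. (2021) use $O(n^4)$ shots per entry. Under additional assumptions, Gentinetta et al. (2024) obtain a total of $O(n^{4.67}/\eta^2)$ for accuracy $\eta$. Wang et al. (2021) bound generalization error with estimated kernels. Recent papers study adaptive shot allocation (Xu et al., 2026) and low-rank acquisition (Do and Nguyen, 2026). The preprint arXiv:2612.07237 proves a finite-shot stability bound for ridge regression and notes that it does not establish a population risk rate. Gil-Fuster et al. (2026) study the cost of evaluating a given kernel expansion.

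A second line counts exact kernel evaluations. Nyström methods retain optimal rates while reading few columns (Alaoui and Mahoney, 2015; Rudi et al., 2015), and lower bounds are known for regularized objectives (Cesa-Bianchi et al., 2015; Fernandez et al., 2019). These results do not charge for precision, which is the main cost of resolving small eigenvalues from random bits.

To our knowledge, neither line gives the minimax risk under a measurement budget. Our contributions are:

- **The rate for shots.** We find the minimax risk jointly in $(n,S,Q)$, with no logarithmic gap. A nonadaptive sampling scheme attains it.
- **The rate for coherent queries.** We find the corresponding rate, up to logarithms, when queries can be made in superposition. Our trained predictor has a classical description, while the lower bound permits quantum memory.
- **Lower bounds for arbitrary predictors.** A predictor can use training examples that it never measured, so showing that it cannot estimate a parameter is insufficient. We construct a coupling that changes the regression function at the test point while preserving every label and every test–training kernel value.

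**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and Hilbert-space norms, and $t_1(A)\ge t_2(A)\ge\cdots$ for eigenvalues. The symbol $[u]$ denotes $u$ clipped to $[-1,1]$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $b,c$. The notation $\widetilde O$ also hides powers of $\log(1/\lambda)$, where $\lambda$ is the resolution parameter below.

## 2. Methodology

We first define the two query models and then give an estimator for each.

### 2.1 Query Model and Learning Problem

A problem consists of a law $P$ for $(x,y)$ with $|y|\le1$ and a measurable positive semidefinite kernel $K$ with values in $[0,1]$. Its reproducing kernel Hilbert space $\mathcal H$ is assumed separable. Let $f^\star(x)=\mathbb E[y\mid x]$, and let $L$ be the integral operator of $K$ on $L^2=L^2(P_X)$. For $b>1$ and $c\in[1,2]$, the class $\mathcal P(b,c)$ contains all problems satisfying
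$$t_j(L)\le j^{-b}\quad(j\ge1),\qquad f^\star=L^{c/2}h\ \text{ for some }\|h\|_{L^2}\le1.\tag{1}$$

The learner receives the labels of $n$ i.i.d. examples. It accesses their inputs only through one of two kinds of query.

- A **shot** on $(i,j)$ returns an independent Bernoulli variable with mean $K_{ij}=K(x_i,x_j)$.
- A **coherent query** applies $O$, $O^{-1}$, or the identity, as selected by a control register. Here $O=\sum_{i,j}|i,j\rangle\langle i,j|\otimes R(K_{ij})$, and $R(k)$ is the plane rotation taking $|0\rangle$ to $\sqrt{1-k}\,|0\rangle+\sqrt k\,|1\rangle$. The learner has an arbitrary finite quantum workspace.

Training uses at most $S\ge1$ queries. An independent test input $x\sim P_X$ then arrives. The learner makes at most $Q\ge1$ queries of the same kind to pairs $(x,x_i)$ or $(x,x)$ and outputs a number $F$. The value $Q=\infty$ means that these kernel values are supplied exactly. Queries may be adaptive, and other computation is free. The minimax risks are
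$$\mathcal R_{\rm shot}(n,S,Q),\ \mathcal R_{\rm coh}(n,S,Q):=\inf_{\text{learners}}\ \sup_{\mathcal P(b,c)}\mathbb E\bigl(F-f^\star(x)\bigr)^2.$$

Both estimators use a parameter $\lambda\in(0,\lambda_0]$, where $\lambda_0$ is a small constant, and the scales
$$\varepsilon=\lambda^c,\qquad D=\lambda^{-1/b},\qquad N=\lceil D/\varepsilon\rceil.$$
These are the target risk, the effective dimension, and the number of regression examples.

### 2.2 Regression from Sampled Shots

**Landmark subspace.** Set aside $m=\lceil C_1\lambda^{-1}\log(1/\lambda)\rceil$ inputs $z_j$, with $C_1$ large, and let $G=(K(z_i,z_j)/m)_{ij}$. Form a symmetric estimate $\widehat G$ using $\lceil1/\lambda\rceil$ shots for each $i\le j$. Let the columns of $U\in\mathbb R^{m\times r}$ be orthonormal eigenvectors for the eigenvalues of $\widehat G$ exceeding $2\lambda$.

**Sampled features.** For an input $x$, draw $q=\lceil\lambda^{-2}\rceil$ independent uniform indices $J_l\in\{1,\dots,m\}$. Take one shot $Z_l$ on each pair $(x,z_{J_l})$ and put
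$$\psi(x)=\frac{\sqrt m}{q}\sum_{l=1}^qZ_le_{J_l}.$$
Writing $f_v=m^{-1/2}\sum_jv_jK(z_j,\cdot)$, we have
$$\mathbb E[\langle v,\psi(x)\rangle\mid x,z]=f_v(x),\qquad \operatorname{Var}(\langle v,\psi(x)\rangle\mid x,z)\le|v|^2/q.\tag{2}$$
Landmark features go back to Balcan et al. (2006), and coordinate sampling for regression to Cesa-Bianchi et al. (2011). Conditionally unbiased regression designs built from freshly sampled pairs also appear in arXiv:2611.18455.

**Defining the estimator.** On $N$ further examples, regress $y_i$ on $U^\top\psi(x_i)$ by minimum-norm least squares, obtaining $\widehat w$. Predict $F=[\langle\widehat w,U^\top\psi(x)\rangle]$. Every input receives fresh indices and shots.

### 2.3 Regression from Coherent Queries

**Selecting landmarks.** Take $N$ examples and now let $G=(K(x_i,x_j)/N)_{ij}$. Its column ridge leverage scores (Cohen et al., 2017) are $\tau_j=(G^2(G^2+\lambda^2)^{-1})_{jj}$. Draw $m=\lceil C_2D\log(1/\lambda)\rceil$ independent indices $j_1,\dots,j_m$ from a distribution
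$$\pi_j\propto\widetilde\tau_j+D/N,\qquad|\widetilde\tau_j-\tau_j|\le D/(2N).\tag{3}$$
Here $C_2$ is large and $\widetilde\tau$ depends only on $G$. Set $B_{ik}=K(x_i,x_{j_k})/\sqrt{Nm}$ and $\mathbf y=(y_i/\sqrt N)_i$. Then $\|B\|\le1$ and $|\mathbf y|\le1$.

**Fitting the coefficients.** Let $\lambda_k=2^k\lambda$ for $0\le k\le k_*$, where $\lambda_{k_*}\in(1/2,1]$. Starting from $\beta_{-1}=0$, compute classical vectors
$$\beta_k=(B^\top B+\lambda_k^2)^{-1}\bigl(\lambda_k^2\beta_{k-1}+B^\top\mathbf y\bigr)+\mathbf e_k,\qquad|\mathbf e_k|\le\sqrt\varepsilon/\lambda_k.\tag{4}$$
This is iterated Tikhonov regularization (Hanke and Groetsch, 1998) with increasing penalties. Each step damps the earlier readout errors $\mathbf e_k$ in the directions where they would harm prediction.

**Prediction.** Estimate $\widehat f(x)=m^{-1/2}\sum_k(\beta_{k_*})_kK(x_{j_k},x)$ to accuracy $\lambda|\beta_{k_*}|$, and clip the result. Appendix A implements all three steps without reading out $G$ or $B$.

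**Query cost.** Both estimators use $O(D/\varepsilon)$ examples. The shot estimator uses $O(\lambda^{-3}\log^2(1/\lambda)+Nq)$ training shots. This is $O(D/(\lambda^2\varepsilon))$ because $c+1/b>1$. It uses $O(\lambda^{-2})$ shots per prediction. The coherent estimator uses $\widetilde O(D/(\lambda\sqrt\varepsilon))$ training queries and $\widetilde O(1/\lambda)$ queries per prediction.

## 3. Main Minimax Result

**Theorem 1 (Minimax risk under query budgets).** *Let $b>1$, $c\in[1,2]$, $n,S\in\mathbb N$, and $Q\in\mathbb N\cup\{\infty\}$.*

*(i) **Shots.***
$$\mathcal R_{\rm shot}(n,S,Q)\asymp n^{-\frac{bc}{bc+1}}+S^{-\frac{bc}{bc+2b+1}}+Q^{-c/2}.$$

*(ii) **Coherent queries.** With $\ell=\log(3nS)$,*
$$\ell^{-C}\lesssim\frac{\mathcal R_{\rm coh}(n,S,Q)}{n^{-\frac{bc}{bc+1}}+S^{-\frac{2bc}{bc+2b+2}}+Q^{-c}}\lesssim\ell^{C}.$$

The following budgets are therefore necessary and sufficient to retain the exact-kernel rate $n^{-bc/(bc+1)}$. The second row holds up to logarithms.

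| Access | Training | Each prediction |
|---|---|---|
| Shots | $n^{1+2b/(bc+1)}$ | $n^{2b/(bc+1)}$ |
| Coherent | $n^{(bc+2b+2)/(2bc+2)}$ | $n^{b/(bc+1)}$ |

The training shot budget is always $o(n^3)$. At $c=2$ it is $o(n^2)$, less than one shot per Gram entry, and the coherent budget is nearly linear. Since part (i) holds for every $n$ and for $Q=\infty$, additional examples and exact test values cannot replace training shots. The coherent training budget exceeds the square root of the shot budget by the polynomial factor $\sqrt D=n^{1/(2bc+2)}$.

For finite $Q$, the lower bounds also hold when the kernel must have the quantum form $\operatorname{tr}(\omega_x\omega_{x'})$ for density matrices $\omega_x$; see Remark 13.

## 4. Conclusion

We determined the minimax risk of kernel regression as a function of the sample size and the two measurement budgets, for both shots and coherent queries. The results concern black-box kernel access, and the estimators use $b$ and $c$. Adaptation to these exponents, the logarithms in the coherent model, and lower bounds restricted to normalized pure-state kernels remain open.

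## Appendix A. Coherent Algorithm and Query Counts

A *block-encoding* of a matrix is a unitary containing it as a designated block. We use three published results.

**(Q1) Singular value transformation** (Gilyén et al., 2019). Let $p$ be a real even or odd polynomial of degree $k$, bounded by one on $[-1,1]$. With $O(k)$ calls to a block-encoding of $A$ and its inverse, one can block-encode the singular value transform of $A$ by $p$. This transform is $p(\sqrt{A^\top A})$ for even $p$. For odd $p$, it is obtained by applying $p$ to the singular values of $A$.

**(Q2) Multiple expectation values** (Huggins et al., 2022). Given a state-preparation unitary and its inverse, the expectations of $m$ known observables of norm at most one can be estimated simultaneously to accuracy $\eta$, with probability $2/3$. The number of calls is $O(\sqrt m/\eta)$, up to logarithms in $m/\eta$.

**(Q3) Amplitude amplification and estimation** (Brassard et al., 2002). If a circuit succeeds with probability $a>0$, its output conditioned on success can be sampled with $O(a^{-1/2})$ expected calls. The value $a$ can be estimated to accuracy $\eta$, with probability $2/3$, using $O(1/\eta)$ calls.

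**Lemma 2 (Implementation).** *The steps of Section 2.3 can be performed within the stated query budgets, with failure probability at most $\lambda^2$.*

*Proof.* **Step 1: Matrix access.** Apply $O$, flip a fresh ancilla if the answer qubit is $0$, and apply $O^{-1}$. The amplitude with both qubits returning to $0$ is $K_{ij}$. Prepare a uniform row index before this operation and unprepare a uniform column index afterward. This block-encodes $G$ or $B$ with two queries.

For $t\in(0,1]$, consider
$$\frac{s}{\sqrt{s^2+t^2}},\qquad\frac{t^2}{s^2+t^2},\qquad\frac{ts}{s^2+t^2}.$$
Each function has definite parity, is bounded by one on $\mathbb R$, and is analytic and bounded by $4$ on $|\operatorname{Im}s|\le t/2$. Its Chebyshev truncation of degree $O(t^{-1}\log(2/(t\eta)))$ therefore has error at most $\eta$ on $[-1,1]$. By (Q1), half of each transform can be block-encoded with $\widetilde O(1/t)$ queries, with error any fixed power of $\lambda$.

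**Step 2: Sampling.** A related use of singular value transformation for feature sampling is due to Yamasaki et al. (2020). Choose $j$ uniformly and toss a fair coin, both coherently. On heads, apply the first transform of $G$, with $t=\lambda$, to a copy of $|j\rangle$. This succeeds with probability $\widetilde\tau_j/4$, where $\widetilde\tau_j$ satisfies (3). On tails, declare success with probability $D/(4N)$.

The total success probability is at least $D/(8N)$, and the conditional law of $j$ is $\pi$. By (Q3), all $m$ samples cost
$$\widetilde O\bigl(m\sqrt{N/D}/\lambda\bigr)=\widetilde O\bigl(D/(\lambda\sqrt\varepsilon)\bigr).$$

**Step 3: Fitting.** Suppose a real matrix $A$ with $m$ rows is block-encoded and $u$ is a known unit vector. Prepare an equal superposition of the encoded output and an orthogonal reference state. Each coordinate of $Au$ is the expectation of a known norm-one observable, namely the one exchanging that coordinate with the reference state. Thus (Q2) estimates $Au$ to Euclidean accuracy $\eta\le1$ with $\widetilde O(m/\eta)$ calls.

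Estimate each of the two terms of (4) to accuracy $\sqrt\varepsilon/(2\lambda_k)$, using the second and third transforms with $t=\lambda_k$. Their respective costs are
$$\widetilde O\Bigl(\frac m{\lambda_k}+\frac{m|\beta_{k-1}|}{\sqrt\varepsilon}\Bigr),\qquad\widetilde O\Bigl(\frac m{\lambda_k\sqrt\varepsilon}\Bigr).$$
Equation (4) gives $|\beta_k|\le|\beta_{k-1}|+3/(2\lambda_k)$, so $|\beta_k|\le3/\lambda$. Summing over the $O(\log(1/\lambda))$ steps gives the training budget.

**Step 4: Prediction.** The coefficients of $\widehat f$ have $\ell_1$ norm at most $|\beta_{k_*}|$. After normalization, the sums over positive and negative coefficients are success probabilities of one-query circuits. By (Q3), the required accuracy costs $\widetilde O(1/\lambda)$ queries.

Restarts and coordinatewise medians reduce the total failure probability to $\lambda^2$ at logarithmic cost. The algorithm outputs zero if it exceeds a budget. ∎

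## Appendix B. Auxiliary Results

**(F1) Covariance comparison** (operator Bernstein inequality; Tropp, 2015; Minsker, 2017). Let $u$ be a random vector in a separable Hilbert space, with second moment $\Sigma=\mathbb E[u\otimes u]$. Suppose $\|(\Sigma+\mu)^{-1/2}u\|^2\le R$ almost surely, where $\mu>0$ and $R\ge1$. If $m\ge CR\log(2R/\delta)$, the empirical second moment of $m$ independent copies satisfies $\Sigma+\mu\preceq2(\widehat\Sigma+\mu)$ with probability at least $1-\delta$.

**(F2) Norm comparison** (Györfi et al., 2002, Theorems 9.4, 9.5, and 11.2). Fix a function space of dimension at most $m\ge1$, and take $N\ge2$ i.i.d. inputs. With probability at least $1-\delta$, every $f$ in the space satisfies
$$\|[f]-f^\star\|_{L^2}^2\le\frac8N\sum_i\bigl([f(x_i)]-f^\star(x_i)\bigr)^2+C\frac{m\log N+\log(1/\delta)}N.$$

In the next two results, $H$ is von Neumann entropy and $h_2$ is binary entropy, both in bits.

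**(F3) Continuity of conditional entropy** (Winter, 2016). If two states on $\mathsf A\otimes\mathsf B$ have trace distance at most $\kappa\le1$, their values of $H(\mathsf A\mid\mathsf B)$ differ by at most $2\kappa\log_2\dim\mathsf A+(1+\kappa)h_2(\kappa/(1+\kappa))$.

**(F4) Random access bound** (Nayak, 1999). Suppose $p$ independent fair bits are encoded in a quantum state whose average is $\omega$. If a uniformly chosen bit can be recovered with average probability $u$, then $H(\omega)\ge p(1-h_2(u))$.

The next bound is due to Mourtada et al. (2022), following Forster and Warmuth (2002). We include its short proof.

**Lemma 3 (Clipped least squares).** *For $N$ i.i.d. copies of $(X,y)\in\mathbb R^r\times[-1,1]$, clipped least squares has expected test loss at most $\inf_w\mathbb E(\langle w,X\rangle-y)^2+8r/(N+1)$.*

*Proof.* Fit all $N+1$ points, including the test point. Let $e_i$ be the residuals and $h_i$ the leverages, so $\sum_ih_i\le r$. If $h_i<1$, the absolute clipped leave-one-out error is at most $u_i=\min\{2,|e_i|/(1-h_i)\}$. Hence
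$$u_i^2-e_i^2\le u_i^2\bigl(1-(1-h_i)^2\bigr)\le8h_i.$$
If $h_i=1$, the loss is at most $4\le8h_i$. Average over $i$, use exchangeability, and bound $\sum_ie_i^2$ by the empirical loss of any fixed $w$. ∎

## Appendix C. Proof of Theorem 1 and Supporting Results

### C.1 Landmark Approximation

The following lemma uses the kernel quadrature argument of Bach (2017).

**Lemma 4.** *Take $m\ge C_1\lambda^{-1}\log(1/\lambda)$ i.i.d. inputs $z_j$, and define $G$ and $f_v$ as in Section 2.2. There is a deterministic $f_\lambda\in\mathcal H$ with $\|f_\lambda-f^\star\|_{L^2}^2\le\varepsilon$ such that, with probability at least $1-\lambda^2$:*

*(i) $\sum_j\min\{1,t_j(G)/\lambda\}\le CD$;*

*(ii) $\|f_v\|_{L^2}^2\le2|Gv|^2+2\lambda\langle v,Gv\rangle$ for every $v$;*

*(iii) the vector $v^\star=(G+\lambda)^{-1}(f_\lambda(z_j)/\sqrt m)_j$ satisfies $\lambda^2|v^\star|^2\le2\varepsilon$ and $\|f_{v^\star}-f^\star\|_{L^2}^2\le9\varepsilon$.*

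*Proof.* Let $\iota:\mathcal H\to L^2$ be the inclusion, and let $\Gamma f=(f(z_j)/\sqrt m)_j$. Put $T=\iota^*\iota$ and $\widehat T=\Gamma^*\Gamma$. Then $L=\iota\iota^*$, $G=\Gamma\Gamma^*$, and $f_v=\Gamma^*v$.

Let $\Pi$ project onto the leading $\lceil D\rceil$ eigenvectors of $T$. The variational principle gives
$$\sum_{j>\lceil D\rceil}t_j(G)\le\frac1m\sum_j\|(I-\Pi)K(z_j,\cdot)\|^2.$$
The summands are independent, lie in $[0,1]$, and have mean at most $\lambda D/(b-1)$ by (1). By Chernoff's bound, their average is at most $C\lambda D$ except with probability $e^{-m\lambda D}\le\lambda^2/2$. This proves (i).

By (F1) with $R=1/\lambda$, we have $T+\lambda\preceq2(\widehat T+\lambda)$ except with probability $\lambda^2/2$. Evaluating this inequality at $\Gamma^*v$ proves (ii). It also gives $\|(\widehat T+\lambda)^{-1/2}\iota^*\|^2\le2$.

Set $u=(L+\lambda)^{-1}f^\star$ and $f_\lambda=\iota^*u$. Since $c\le2$, condition (1) gives $\lambda\|u\|\le\sqrt\varepsilon$. Moreover $f^\star-\iota f_\lambda=\lambda u$. We have $v^\star=\Gamma(\widehat T+\lambda)^{-1}\iota^*u$, so $|v^\star|\le\sqrt2\|u\|$. Finally,
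$$\|f_{v^\star}-f_\lambda\|_{L^2}=\lambda\|\iota(\widehat T+\lambda)^{-1}\iota^*u\|\le2\sqrt\varepsilon.$$
The triangle inequality proves (iii). ∎

### C.2 Upper Bounds

**Proposition 5 (Shots).** *The estimator of Section 2.2 has risk $O(\varepsilon)$.*

*Proof.* Put $k=\lceil1/\lambda\rceil$. The matrix $\widehat G-G$ is a sum of independent centered symmetric matrices, one per shot. Each has norm at most $1/(mk)$, and their total matrix variance is at most $1/(4mk)$. Matrix Bernstein (Tropp, 2015) gives
$$\Pr(\|\widehat G-G\|>\lambda)\le2m e^{-\lambda^2mk/2}\le\lambda^2.$$

Condition on a landmark stage for which $\|\widehat G-G\|\le\lambda$ and Lemma 4 holds. Weyl's inequality and part (i) give $r\le CD$. With $\Pi=UU^\top$, we also have $\|G(I-\Pi)\|\le3\lambda$. Parts (ii) and (iii) yield
$$\|f_{(I-\Pi)v^\star}\|_{L^2}^2\le24\lambda^2|v^\star|^2\le48\varepsilon.$$
Therefore (2) implies
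$$\mathbb E\bigl(\langle U^\top v^\star,U^\top\psi(x)\rangle-f^\star(x)\bigr)^2\le\|f_{\Pi v^\star}-f^\star\|_{L^2}^2+\frac{|v^\star|^2}q\le C\varepsilon.$$

The training and test feature–label pairs are conditionally i.i.d., and feature noise is independent of the label given the input. Apply Lemma 3 and subtract $\mathbb E(y-f^\star(x))^2$ from both losses. The conditional risk is at most $C\varepsilon+8r/(N+1)\le C\varepsilon$. The excluded events contribute at most $8\lambda^2\le8\varepsilon$. ∎

**Proposition 6 (Coherent queries).** *The estimator of Section 2.3 has risk $\widetilde O(\varepsilon)$.*

*Proof.* Since predictions are clipped, events of total probability $O(\lambda^2)$ may be discarded. Expectations below are restricted to their complement.

**Step 1: Approximation.** Apply Lemma 4 to all $N$ inputs. Part (i) gives $\sum_j\tau_j\le CD$, so (3) implies
$$\pi_j\ge C^{-1}\max\{\tau_j/D,\ 1/N\}.$$
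The vector $Ge_j/\sqrt{\pi_j}$, with $j\sim\pi$, has second moment $G^2$. Apply (F1) with $\mu=\lambda^2$ and $R=CD$, and then use $1/\pi_j\le CN$. This gives
$$G^2+\lambda^2\preceq C(BB^\top+\lambda^2).$$
Put $\mathbf f=(f^\star(x_i)/\sqrt N)_i$ and $\mathcal A=\lambda^2\mathbf f^\top(BB^\top+\lambda^2)^{-1}\mathbf f$. Then
$$\mathcal A\le C\lambda^2\mathbf f^\top(G^2+\lambda^2)^{-1}\mathbf f=C\min_v\bigl(|Gv-\mathbf f|^2+\lambda^2|v|^2\bigr).$$
Substituting $v^\star$ bounds this by $C\varepsilon+CN^{-1}\sum_i(f_\lambda-f^\star)^2(x_i)$. Hence $\mathbb E\mathcal A\le C\varepsilon$.

Let $\mathcal V$ be the squared norm of the projection of $\mathbf y-\mathbf f$ onto the range of $B$. Landmark selection does not use labels, so $\mathbb E\mathcal V\le m/N=\widetilde O(\varepsilon)$.

**Step 2: Exact iterates.** Let $\bar\beta_k$ solve (4) without errors, and put $g_k(s)=\prod_{l\le k}\lambda_l^2/(s^2+\lambda_l^2)$. On a singular direction of $B$ with value $s>0$, the map $\mathbf y\mapsto\bar\beta_k$ multiplies by $(1-g_k(s))/s$. Since $1-g_k(s)\le\min\{1,4s^2/(3\lambda^2)\}$,
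$$g_k(s)^2\le\frac{\lambda^2}{s^2+\lambda^2},\qquad\frac{(1-g_k(s))^2}{s^2}\le\frac3{s^2+\lambda^2}.$$
Splitting $\mathbf y$ into $\mathbf f$ and $\mathbf y-\mathbf f$ gives
$$|B\bar\beta_{k_*}-\mathbf f|^2+\lambda^2|\bar\beta_{k_*}|^2\le C(\mathcal A+\mathcal V).$$

**Step 3: Readout errors.** The error $\mathbf e_l$ is subsequently multiplied by the commuting contractions $\lambda_k^2(B^\top B+\lambda_k^2)^{-1}$ for $k>l$. Thus $|\beta_{k_*}-\bar\beta_{k_*}|\le2\sqrt\varepsilon/\lambda$. For $l<k_*$,
$$\|B\lambda_{l+1}^2(B^\top B+\lambda_{l+1}^2)^{-1}\|\le\lambda_{l+1}/2=\lambda_l.$$
Each such error contributes at most $\sqrt\varepsilon$ to the fitted values, and the final error contributes at most $2\sqrt\varepsilon$. Consequently
$$\mathbb E\bigl[|B\beta_{k_*}-\mathbf f|^2+\lambda^2|\beta_{k_*}|^2\bigr]=\widetilde O(\varepsilon).\tag{5}$$

**Step 4: Population risk.** For each nonempty set $J$ of at most $m$ indices, condition on its inputs. Apply (F2) to $\operatorname{span}\{K(x_j,\cdot):j\in J\}$ and the remaining inputs, of which there are at least $N/2$. A union bound over at most $(N+1)^m$ sets gives
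$$\|[\widehat f]-f^\star\|_{L^2}^2\le16|B\beta_{k_*}-\mathbf f|^2+\widetilde O(m/N).$$
Estimating $\widehat f(x)$ introduces squared error at most $\lambda^2|\beta_{k_*}|^2$. Equation (5) completes the proof. ∎

### C.3 A Hard Family and a Coupling

Let $d=2p$ exceed a sufficiently large constant. In Sections C.3 and C.4, set
$$\lambda=\frac{(3d)^{-b}}{32},\qquad\rho=\frac{\lambda^{c/2}}4,\qquad\Lambda=\operatorname{diag}(\lambda I_p,2\lambda I_p).$$
Inputs are standard Gaussian vectors in $\mathbb R^d$ conditioned on $|x|\le2\sqrt d$. Define
$$K(x,x')=\bigl(\tfrac12+\langle x,\Lambda x'\rangle\bigr)^2,\qquad P_\theta(y=\pm1\mid x)=\tfrac12(1\pm\langle\theta,x\rangle).$$
We have $|\langle x,\Lambda x'\rangle|\le8\lambda d\le1/4$, so $K\in[1/16,9/16]$. If $|\theta|\le\rho$, then $|\langle\theta,x\rangle|\le1/16$.

**Lemma 7 (Membership).** *If $|\theta|\le\rho$, then $(K,P_\theta)\in\mathcal P(b,c)$.*

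*Proof.* A positive operator of rank at most $k$ and trace at most $Ak^{1-b}$ has $j$th eigenvalue at most $Aj^{-b}$. Expand $K$ into its constant, linear, and quadratic terms. The last two have ranks at most $d$ and $d^2$, and traces at most $8\lambda d$ and $(8\lambda d)^2$. Each satisfies the preceding bound with $A=3^{-b}/4$. Weyl's inequality gives
$$t_j(L)\le2A\lfloor j/2\rfloor^{-b}\le j^{-b}/2\qquad(j\ge2).$$
Also $t_1(L)\le9/16$.

Let $m_2$ be the variance of one input coordinate. It lies in $[1/2,1]$ for large $d$. By symmetry, the $k$th coordinate function is an eigenfunction of $L$ with eigenvalue $m_2\Lambda_{kk}$. Hence $\langle\theta,\cdot\rangle=L^{c/2}h$ with $\|h\|_{L^2}^2\le2|\theta|^2\lambda^{-c}\le1$. ∎

**Lemma 8 (Coupling along one direction).** *Let $\theta_0\perp\theta_1$ have norms at most $\rho$. There is a measurable $s=s(x,y,\theta_0,\theta_1)\in[-2,2]$ such that*
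$$(x,y)\sim P_{\theta_0}\quad\Longrightarrow\quad(x+s\theta_1,y)\sim P_{\theta_0+\theta_1}.$$
*When two inputs are moved in this way, their kernel value changes by at most*
$$C\bigl(|\langle\theta_1,\Lambda x_i\rangle|+|\langle\theta_1,\Lambda x_j\rangle|+\lambda|\theta_1|^2\bigr).\tag{6}$$
*In (6), $x_i,x_j$ may denote either both original inputs or both moved inputs.*

*Proof.* Assume $\theta_1\ne0$, and write $x=x_\perp+t\theta_1/|\theta_1|$ with $x_\perp\perp\theta_1$. The term involving $\theta_1$ in the joint density is odd in $t$. Therefore $(x_\perp,y)$ has the same law under both parameters.

Given $(x_\perp,y)$, the density of $t$ is proportional to $e^{-t^2/2}(1+\alpha t)$ on $[-R,R]$, where $R^2=4d-|x_\perp|^2$. The two parameters correspond to
$$\alpha=0\qquad\text{and}\qquad\alpha=\frac{y|\theta_1|}{1+y\langle\theta_0,x_\perp\rangle}.$$
Between these values, $|\alpha|\le16|\theta_1|/15$ and $|\alpha|R\le1/15$. The normalizing constant does not depend on $\alpha$. Differentiating the equation for a fixed quantile $t_\alpha$ gives
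$$\frac{\partial t_\alpha}{\partial\alpha}=\frac{1-e^{(t_\alpha^2-R^2)/2}}{1+\alpha t_\alpha}\in[0,15/14].$$
The quantile map thus moves $t$ by at most $2|\theta_1|$. Expanding the bilinear form $\langle x_i,\Lambda x_j\rangle$ about either pair of inputs proves (6). ∎

Write the test input as $x=(R_1u,R_2w)$, where $u,w$ are unit vectors in $\mathbb R^p$. Define
$$a=\frac{(R_1u,2R_2w)}{\sqrt{R_1^2+4R_2^2}},\qquad v=\frac{(2R_2u,-R_1w)}{\sqrt{R_1^2+4R_2^2}}.\tag{7}$$
These vectors are orthonormal, their span contains $x$, and $\Lambda x$ is parallel to $a$. Moving training inputs along $v$ therefore preserves their kernel values with $x$. Nevertheless, the component of $\theta$ along $v$ affects the target, because
$$\langle x,v\rangle=R_1R_2/\sqrt{R_1^2+4R_2^2}>0.$$

Consider the following experiment. Draw $\theta\sim\mathcal N(0,\delta^2I_d)$ independently of $x$, where $\delta=\rho/(2\sqrt d)$. If $|\theta|\le\rho$, run the learner on data from $P_\theta$. Put $\xi=\langle\theta,v\rangle$, and say that the learner *succeeds* if
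$$|\theta|\le\rho\quad\text{and}\quad\operatorname{sign}\bigl(F-\langle\theta,a\rangle\langle a,x\rangle\bigr)=\operatorname{sign}\xi.$$

**Lemma 9 (Reduction to a sign).** *If the success probability is at most $3/4$, the learner's worst-case risk is $\gtrsim d^{-bc}$.*

*Proof.* As $d\to\infty$, we have $|\theta|/\rho\to1/2$ and $\langle x,v\rangle/\sqrt d\to1/\sqrt{10}$ in probability. Also $\xi\sim\mathcal N(0,\delta^2)$. For large $d$, with probability at least $0.95$,
$$|\theta|\le\rho,\qquad|\xi|\ge\delta/100,\qquad\langle x,v\rangle\ge\sqrt d/4.$$
Since $f^\star(x)=\langle\theta,a\rangle\langle a,x\rangle+\xi\langle v,x\rangle$, failure on this event forces $|F-f^\star(x)|\ge\rho/800$. This happens with probability at least $0.2$. Lemma 7 now gives worst-case risk at least $0.2(\rho/800)^2\asymp d^{-bc}$. ∎

### C.4 Lower Bounds for Examples and Training Queries

**Proposition 10.** *In both models, the minimax risk is $\gtrsim n^{-bc/(bc+1)}$. Moreover,*
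$$\mathcal R_{\rm shot}(n,S,\infty)\gtrsim S^{-bc/(bc+2b+1)}.$$

*Proof.* **Step 1: A reference experiment.** Put $\theta_0=\theta-\xi v$. If the data were drawn from $P_{\theta_0}$, the learner would succeed with probability at most $1/2$. Indeed, $\xi$ is independent of $(x,\theta_0)$, and $\langle\theta,a\rangle=\langle\theta_0,a\rangle$.

For fixed $(\theta,x)$ with $|\theta|\le\rho$, let $\Delta(\theta,x)$ be the Kullback–Leibler divergence of the law of $F$ under $P_\theta$ from its law under $P_{\theta_0}$. Set $\Delta=0$ when $|\theta|>\rho$. By Pinsker's and Jensen's inequalities, the success probability is at most $1/2+\sqrt{\mathbb E\Delta/2}$. By Lemma 9, it suffices to arrange $\mathbb E\Delta\le1/8$.

**Step 2: Examples.** Direct calculation gives $\mathrm{KL}(P_\theta\|P_{\theta_0})\le\chi^2(P_\theta\|P_{\theta_0})\le2\xi^2$. In either query model, data processing gives
$$\mathbb E\Delta\le2n\delta^2\le Cnd^{-(bc+1)}.$$
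Take $d$ to be an even integer of order $n^{1/(bc+1)}$, with a sufficiently large constant.

**Step 3: Shots.** Couple the two samples by Lemma 8 with $\theta_1=\xi v$. All labels and all kernel values involving the test input agree. Only the training shots can distinguish the samples.

Let $(i_t,j_t)$ be the pair queried at time $t$, and define
$$M_\theta=\mathbb E_\theta\sum_{t\le S}\bigl(x_{i_t}x_{i_t}^\top+x_{j_t}x_{j_t}^\top\bigr).$$
Training precedes the arrival of $x$, so $M_\theta$ does not depend on $x$. Its trace is at most $8Sd$.

On $[1/16,9/16]$, Bernoulli divergence is bounded by a constant times the squared difference of the means. Condition on the coupled samples, apply the chain rule and (6), and then remove the conditioning by convexity. We obtain
$$\Delta(\theta,x)\le C\xi^2v^\top\Lambda M_\theta\Lambda v+CS\lambda^2\xi^4.\tag{8}$$

Given the radii in (7), $u$ and $w$ are independent and uniform on the sphere. Thus $\mathbb E_x\langle z,v\rangle^4\le C|z|^4/d^2$ for every fixed $z$. By Cauchy–Schwarz,
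$$\mathbb E_x[\xi^2\langle z,v\rangle^2]\le C\rho^2|z|^2/d^2.$$
Apply this to the eigenvectors of $\Lambda M_\theta\Lambda$, whose trace is at most $32S\lambda^2d$. Equation (8) gives
$$\mathbb E\Delta\le CS\lambda^2\rho^2/d\le CSd^{-(bc+2b+1)}.$$
Take $d$ of order $S^{1/(bc+2b+1)}$, again with a sufficiently large constant. ∎

**Proposition 11.** *With $\ell=\log(3nS)$,*
$$\mathcal R_{\rm coh}(n,S,\infty)\gtrsim(S\ell^2)^{-2bc/(bc+2b+2)}.$$

*Proof.* We show that a successful trained state is a random access code for $p$ bits, and then bound its entropy.

**Step 1: Many possible test inputs.** Draw the radii $(R_1,R_2)$ and two independent uniformly random orthonormal bases $(u_k)$ and $(w_k)$ of $\mathbb R^p$. Put $x^{(k)}=(R_1u_k,R_2w_k)$. For an independent uniform index $k$, the point $x^{(k)}$ has the required test distribution. The corresponding vectors $a_k,v_k$ from (7), over all $k$, form an orthonormal basis of $\mathbb R^d$.

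Let $\theta_A,\theta_V$ be the projections of $\theta$ onto $\operatorname{span}(a_k)$ and $\operatorname{span}(v_k)$. Define $\bar\theta_A,\bar\theta_V$ by replacing either projection with zero if its norm exceeds $\rho$. Draw a base sample $(x_i^0,y_i)_{i\le n}$ from $P_{\bar\theta_A}$. Move it by Lemma 8 with $\theta_1=\bar\theta_V$. On $\{|\theta|\le\rho\}$, this reproduces the experiment of Lemma 9.

Let $W$ collect the radii, the bases, $\theta_A$, and the base sample. Given $W$, the signs $\sigma_k=\operatorname{sign}\langle\theta,v_k\rangle$ are independent fair bits. Since $\Lambda x^{(k)}\perp\bar\theta_V$, every kernel value involving $x^{(k)}$ is determined by $W$. So are the labels and $\langle\theta,a_k\rangle$. The guess of $\sigma_k$ is therefore a measurement of the trained state that depends only on $(W,k)$.

**Step 2: The oracle changes little.** Let $O^0$ be the oracle of the base sample. Given $W$, each $\langle\theta_V,\Lambda x_i^0\rangle$ is centered Gaussian with standard deviation at most $2\lambda\rho$. The rotation $R(\cdot)$ is Lipschitz on $[1/16,9/16]$. By (6) and a union bound, with conditional probability at least $0.99$,
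$$\|O-O^0\|\le\kappa:=C\lambda\rho\sqrt\ell.$$
Replace $O$ by $O^0$ on the exceptional event. This changes the success probability by at most $0.01$. Our choice of $d$ below ensures $\kappa\le1/2$.

**Step 3: Entropy growth.** Fix $W$, purify the learner's randomness, and defer its measurements. Let $\omega_t$ be its state after $t$ queries, averaged over $\theta_V$. Then $H(\omega_0)=0$. Unitaries determined by $W$ do not change this entropy.

Each query is the corresponding base query composed with a unitary within $\kappa$ of the identity. That unitary acts only on the query register $\mathsf A$, of dimension at most $6n^2$. It changes the averaged state by trace distance at most $\kappa$. It leaves the marginal on the remaining workspace $\mathsf B$ unchanged. Since $H(\mathsf{AB})=H(\mathsf A\mid\mathsf B)+H(\mathsf B)$, fact (F3) gives
$$H(\omega_S)\le CS\kappa\log(2n/\kappa).$$
Writing $\gamma=(bc+2b+2)/2$, we conclude that
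$$H(\omega_S)/p\le CS\sqrt\ell\,(\ell+\log d)\,d^{-\gamma}.$$

Take $d$ to be the least even integer exceeding $A(S\ell^2)^{1/\gamma}$. The right side is at most $CA^{-\gamma}(1+\log A)$, which is at most $1/10$ for a large constant $A$. Also $\kappa\le C\sqrt\ell\,d^{1-\gamma}\le1/2$, because $\gamma>2$.

By (F4), the probability of guessing $\sigma_k$ for uniform $k$ is at most $0.7$, for every $W$. The original success probability is at most $0.71$. Lemma 9 completes the proof. ∎

### C.5 Prediction Queries and Completion of the Proof

**Proposition 12.** *For all $n,S$, we have $\mathcal R_{\rm shot}\gtrsim Q^{-c/2}$ and $\mathcal R_{\rm coh}\gtrsim Q^{-c}$.*

*Proof.* Assume $Q<\infty$. Let $x$ be uniform on $\{-1,1\}$, and let $K(x,x')=(1/2+\lambda xx')^2$ with $\lambda\le2^{-b}/4$. Take labels in $\{-1,1\}$ with $f^\star(x)=\lambda^{c/2}x$. The eigenvalues of $L$ are $1/4+\lambda^2$ and $\lambda$, and (1) holds.

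Condition on the training sample. The two possible test inputs have the same diagonal kernel value. Their kernel values with any training input differ by $2\lambda$ and are bounded away from zero and one.

For shots, the two output laws have divergence at most $CQ\lambda^2$. For coherent queries, replace the oracle calls one at a time, as in Bennett et al. (1997). This shows that the final states have trace distance at most $CQ\lambda$.

Choose $\lambda$ to be a small constant times $Q^{-1/2}$ or $Q^{-1}$, respectively. The output laws then have total variation distance at most $1/2$. The sign of $F$ consequently fails to match $x$ with probability at least $1/4$, and the risk is at least $\lambda^c/4$. ∎

*Proof of Theorem 1.* Propositions 10–12 bound the risk below by each term separately, and hence by a constant times their sum. For the shot upper bound, choose
$$\lambda=C\max\{n^{-b/(bc+1)},\ S^{-b/(bc+2b+1)},\ Q^{-1/2}\}.$$
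For the coherent upper bound, choose
$$\lambda=C\ell^C\max\{n^{-b/(bc+1)},\ S^{-2b/(bc+2b+2)},\ Q^{-1}\}.$$
In both cases $\log(1/\lambda)\le\ell$, and the costs in Section 2 fit the budgets. If $\lambda\le\lambda_0$, apply Proposition 5 or 6. Otherwise predict zero, which has risk at most $1\lesssim\lambda^c$. ∎

**Remark 13 (Density-matrix kernels).** Both hard kernels have the form $\langle\phi_x,\phi_{x'}\rangle^2$, where $\phi_x=(2^{-1/2},\Lambda^{1/2}x)$ and $|\phi_x|<1$. In Proposition 12, take $\Lambda=\lambda$. The density matrices
$$\omega_x=\phi_x\phi_x^\top\oplus(1-|\phi_x|^2)I_\nu/\nu$$
satisfy
$$\operatorname{tr}(\omega_x\omega_{x'})=K(x,x')+(1-|\phi_x|^2)(1-|\phi_{x'}|^2)/\nu.$$
The added term has rank one and is even in each input, so it preserves the linear eigenfunctions. The eigenvalue bounds have slack and the rank is finite, so (1) holds for large $\nu$. For finite $S,Q$, a fixed learner's output law converges in total variation as $\nu\to\infty$, uniformly over the hard family. All the lower bounds therefore hold within this class of kernels.
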